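\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Tstar}{\mathcal T^\star}
\newcommand{\RC}{\mathrm{R\&C}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\Var}{Var}

\title{The Cost of Bayesian Best-Arm Identification with Abstention\\ under Every Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of Bayesian best-arm identification with abstention at high confidence, for an arbitrary Gaussian prior on $K$ arms. This class includes linear bandits and Gaussian process optimization. Earlier sharp results hold only in the limit, for a fixed number of independent arms. The answer is the trimmed mean $V_z(\alpha)$ of a Bayesian characteristic time in which the prior appears as a Cameron--Martin penalty. For error probability $\delta=e^{-z^2/2}$ and abstention budget $\alpha$, the optimal expected sample size satisfies
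\[
 V_{z-r}\big((1+\eta)\alpha\big)\le\Tstar(\delta,\alpha)\le(1+\eta)\,V_{z+r}\big((1-\eta)\alpha\big).
\]
Here $r=O(\log K)$ once $\alpha$, $\eta$ and a bound on the prior variances are fixed. There is no dependence on the dimension, the gaps or the conditioning of the prior. The whole tradeoff is therefore known to first order, uniformly over priors, when $\log(1/\delta)\gg\log^2K$. A posterior sampling policy attains the upper bound in $O(\log K)$ batches. As an application, we find the exact high-confidence cost of optimizing a Mat\'ern process of smoothness $\gamma$ on the $d$-dimensional torus. It is an explicit constant times $\log^{1+d/(2\gamma)}(1/\delta)$.
\end{abstract}

\section{Introduction}

In fixed-confidence best-arm identification (BAI), a learner samples noisy arms until it can name the one with the largest mean. In the Bayesian version, the means come from a known prior, and both error and cost are averaged over it \citep{JKY24}. \citet{HHT26b} let the learner abstain with probability $\alpha$. For independent Gaussian arms with a common prior variance, they showed that the optimal cost is asymptotic to $\log(1/\delta)$ times a trimmed mean of the characteristic time of \citet{GK16}. The learner abandons the hardest fraction $\alpha$ of instances and pays the frequentist price on the others.

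In that limit the prior only weights the instances. It saves no samples on any of them. Yet a common reason to adopt a prior is that the arms are too numerous to examine separately, so that observations on one arm must inform us about others. This is the situation in simulation with correlated beliefs, in linear bandits and in Bayesian optimization. There the number of arms may exceed the total sample size, the dimension may far exceed $\log(1/\delta)$, and the prior still dominates the data in most directions when sampling ends. A limit with a fixed number of arms does not describe this situation.

Huang, Hou and Tan name dependent priors as an open direction. We ask their question without taking a limit: \emph{under an arbitrary Gaussian prior, what does a reliable decision cost on each instance, and can a learner pay that price without knowing the instance?}

\paragraph{Contributions.}
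The results hold for every mean vector and every covariance matrix, and for exact or $\varepsilon$-optimal identification.
\begin{enumerate}[leftmargin=*]
\item \textbf{A Formula for Every Gaussian Prior.}
We define a Bayesian characteristic time through a nonadaptive design problem. Its trimmed mean bounds the optimal expected cost from both sides, with leading constant one (Corollary~\ref{cor:main}). Its quantile does the same for the optimal fixed budget. A coarser version holds for all budgets, including $\alpha=0$.

\item \textbf{Screening at Negligible Cost.}
Our algorithm, \textsc{Rehearse-and-Confirm} ($\RC$), draws an instance from the posterior and runs a small random fraction of the design that would certify it. After $O(\log K)$ such rounds it runs one design in full. An exchangeability argument shows that this many rounds suffice, whatever the dimension and however many scales the gaps occupy.

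\item \textbf{The Exact Cost of Gaussian Process Optimization.}
For Mat\'ern priors we obtain the leading term of the optimal cost as $\delta\downarrow0$, including its constant, with or without abstention (Theorem~\ref{thm:gp}). The $\log(1/\delta)$ law for finitely many arms fails in this setting.
\end{enumerate}

\subsection{Related Work}

\paragraph{Bayesian BAI and Abstention.}
The closest work is \citet{HHT26b}, together with its fixed-budget companion \citep{HHT26a}. The formulation, the trimming of hard instances and the division into screening and confirmation are taken from there. Their screen samples every arm, and their remainder terms depend on $K$ and on the prior. Without abstention, \citet{RP26} find the order in $\delta$ for dependent priors that are locally symmetric at ties, with constants that depend on $K$ and on the prior. For correlated Gaussian priors, \citet{FPD09} develop the knowledge gradient, and \citet{NAGV25} bound the error of static allocations. For finitely many hypotheses and binary tests, \citet{CHK17} approximate the optimal policy within polylogarithmic factors.

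\paragraph{Linear and Kernel Bandits.}
Optimal designs for testing go back to \citet{C59}, and two-stage procedures to \citet{KS63}. For linear bandits, \citet{SLM14} introduced the oracle design. \citet{FJJR19} match it up to a constant and a factor logarithmic in the smallest gap. \citet{JP20} and \citet{DMSV20} attain the exact constant as $\delta\downarrow0$ in a fixed dimension. Regularized designs similar to ours appear in the upper bounds of \citet{BSKC16} and \citet{CJK21}. We show that such a quantity is the Bayes-optimal cost itself.

\paragraph{Gaussian Process Optimization.}
\citet{W24} studies stopping rules based on the posterior probability of $\varepsilon$-optimality. \citet{WTS22} find regret rates for a Brownian prior up to logarithmic factors. \citet{BCG21} characterize certified Lipschitz optimization, up to constants, by an integral of an inverse power of the gap. Theorem~\ref{thm:gp} is a noisy Bayesian counterpart with an exact constant.

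\paragraph{Techniques.}
The identity in law between a posterior draw and the truth, and the use of the entropy of the best arm as a potential, follow \citet{RV14,RV16}. Random thinning is Maurey's empirical method \citep{P81}. Lemma~\ref{lem:shift} is a finite-shift form of an argument of \citet{N03}. Appendix~\ref{app:gp} uses equivalent kernels in the sense of \citet{S84}.

\section{Problem Formulation and Preliminaries}

\subsection{Model and Bayesian Risk Constraints}

Let $K\ge2$ and $\mu\sim\mathcal N(\nu,\Sigma)$. The mean $\nu\in\R^K$ and the covariance $\Sigma\ne0$ are known, and $\Sigma$ may be singular. Put $\sigma_0^2:=\max_i\Sigma_{ii}$. Given $\mu$, each pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward. A policy pulls arms adaptively, possibly at random, stops at an almost surely finite time $\tau$, and outputs $D\in[K]\cup\{?\}$. The symbol $?$ means abstention. Throughout, $\Pp$ and $\E$ include the draw of $\mu$, and $\Phi$ is the standard normal distribution function.

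Fix a tolerance $\varepsilon\ge0$. Exact identification is the case $\varepsilon=0$. Let $a^\star=a^\star(\mu)$ be the smallest index of a largest mean, and write
\[
 \Delta_j(\mu):=\mu_{a^\star}-\mu_j,\qquad u_j(\mu):=\Delta_j(\mu)+\varepsilon.
\]
For $\delta\in(0,1)$ and $\alpha\ge0$ with $\alpha+\delta\le1$, a policy is \emph{$(\delta,\alpha)$-feasible} if
\[
 \Pp(D\ne\,?,\ \Delta_D>\varepsilon)\le\delta,\qquad \Pp(D=\,?)\le\alpha.
\]
Let $\Tstar(\delta,\alpha)$ be the infimum of $\E[\tau]$ over feasible policies. Let $\Tstar_{\mathrm{FB}}(\delta,\alpha)$ be the least $T$ for which some feasible policy has $\tau\le T$ almost surely. We write
\[
 z:=\sqrt{2\log(1/\delta)}.
\]

\subsection{The Bayesian Characteristic Time}

A \emph{design} is a vector $n$ of nonnegative integer pull counts, and its size is $|n|:=\sum_xn_x$. Under any policy and at any stopping time, the posterior is Gaussian. Its covariance depends only on the counts $n$ collected so far. The posterior variance of $\mu_j-\mu_k$ is
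\begin{equation}\label{eq:s}
 s_{jk}(n)^2=\min_{c}\Big\{\Var\Big(\mu_j-\mu_k-\sum_xc_x\mu_x\Big)+\sum_x\frac{c_x^2}{n_x}\Big\},
\end{equation}
where the sums run over arms with $n_x>0$. The numbers $s_{jk}(n)$ satisfy the triangle inequality and are nonincreasing in $n$.

We call $(i,n)$ a \emph{level-$w$ certificate} for $\mu$ if
\begin{equation}\label{eq:cert}
 \mu_i-\mu_j+\varepsilon\ge w\,s_{ij}(n)\qquad\text{for all }j\in[K].
\end{equation}
The \emph{Bayesian characteristic time} is
\begin{equation}\label{eq:H}
 H_w(\mu):=\min\{|n|:(i,n)\text{ is a level-$w$ certificate for $\mu$, for some }i\}.
\end{equation}
It is almost surely finite, nondecreasing in $w$, and zero for $w\le0$.

To compare it with the classical quantity, let $\|\cdot\|_\Sigma$ be the Cameron--Martin norm. That is, $\|h\|_\Sigma^2=h^\top\Sigma^{+}h$ on the range of $\Sigma$, and the norm is infinite elsewhere. For $w>0$, minimizing a quadratic form over each half-space shows that \eqref{eq:cert} is equivalent to
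\[
 \inf_{\mu':\,\Delta_i(\mu')>\varepsilon}\Big\{\sum_xn_x\frac{(\mu_x-\mu'_x)^2}{2}+\frac{\|\mu-\mu'\|_\Sigma^2}{2}\Big\}\ge\frac{w^2}{2}.
\]
At $w=z$ the right side is $\log(1/\delta)$, and the first term is the usual information against the alternative $\mu'$. The prior contributes the second term. This term depends only on the displacement $\mu'-\mu$, and it differs from the log ratio of prior densities.

For a random variable $X\ge0$, let $\Trim_a(X)$ be the infimum of $\E[qX]$ over random variables $q\in[0,1]$ with $\E[q]\ge1-a$. It is the expectation of $X$ after its top $a$-fraction is replaced by zero. Define
\[
 V_w(a):=\Trim_a(H_w),\qquad h_w(a):=\min\{h\ge0:\Pp(H_w>h)\le a\}.
\]

\begin{lemma}[Certificates and Thinning]\label{lem:basic}
Let $w>0$, and let $(i,n)$ be a level-$w$ certificate for $\mu$.
\begin{enumerate}[label=(\roman*)]
\item For all $j,k$, we have $w\,s_{jk}(n)\le u_j(\mu)+u_k(\mu)$.
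\item If $\Delta_i(\mu)>\varepsilon/2$, then $(a^\star,n)$ is also a level-$w$ certificate.
\item Let $n'$ keep each pull of a design $n$ independently with probability $\lambda\in(0,1]$. Then
\[
 \E\big[s_{jk}(n')^2\big]\le\frac{1+\sigma_0^2}{\lambda}\,s_{jk}(n)^2\qquad\text{for all }j,k.
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

\section{Algorithm and Upper Bounds}

\subsection{\textsc{Rehearse-and-Confirm} (\textsc{R\&C})}

\paragraph{Calibration and Quantity Definitions.}
The inputs are the prior, budgets $\delta$ and $\alpha>0$, and a slack $\eta\in(0,1/4]$. Put
\[
 \theta:=\eta/5,\qquad \rho:=\theta\alpha,\qquad a:=(1-\eta)\alpha.
\]
The number of rehearsals, the thinning rate and its variance inflation are
\[
 R:=\lceil200\,\theta^{-3}\log K\rceil\,\lceil\log_2(1/\rho)\rceil,\qquad
 \lambda:=\frac\eta R,\qquad \Lambda:=\frac{1+\sigma_0^2}{\lambda}.
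\]
The algorithm works at level $w:=z+r$, where
\begin{equation}\label{eq:r}
 r:=\sqrt{2\log K}+600\,\beta\sqrt\Lambda,\qquad \beta:=\sqrt{2\log\big(K^2(R+3)/\rho\big)}.
\end{equation}
The shift $r$ does not depend on $\delta$. For a universal constant $C$,
\begin{equation}\label{eq:rsize}
 r\le\frac{C}{\eta^2}\Big[(1+\sigma_0^2)\,\log K\,\log\frac K{\eta\alpha}\,\log\frac1{\eta\alpha}\Big]^{1/2}.
\end{equation}
We have not optimized the numerical constants.

For each $\mu$ with $H_w(\mu)<\infty$, let $(i(\mu),n(\mu))$ be a level-$w$ certificate of minimum size with $\Delta_{i(\mu)}(\mu)\le\varepsilon/2$. One exists by Lemma~\ref{lem:basic}(ii), and we take the first in a fixed enumeration. The prior is atomless, so there is a Borel set $G$ of \emph{retained instances} with
\[
 \{H_w<h_w(a)\}\subseteq G\subseteq\{H_w\le h_w(a)\},\qquad \Pp(\mu\in G)=1-a.
\]
It satisfies $\E[H_w\mathbf 1_G]=V_w(a)$.

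\paragraph{Rehearsal Phase.}
Repeat the following step $R$ times. Draw $\tilde\mu$ from the current posterior. If $\tilde\mu\notin G$, do nothing. Otherwise, perform each pull of $n(\tilde\mu)$ independently with probability $\lambda$, and update the posterior.

\paragraph{Confirmation Phase.}
Draw one more $\tilde\mu$ from the posterior. If $\tilde\mu\notin G$, abstain. Otherwise, perform all pulls of $n(\tilde\mu)$, and put $i:=i(\tilde\mu)$.

\paragraph{Terminal Decision.}
Let $m'$ be the final posterior mean, and let $s'_{jk}$ be the final posterior standard deviations of the differences. Recommend $i$ if
\begin{equation}\label{eq:check}
 m'_i-m'_j+\varepsilon\ge\big(z+\sqrt{2\log K}\big)\,s'_{ij}\qquad\text{for all }j,
\end{equation}
and abstain otherwise.

\paragraph{Computation.}
No dynamic program is solved. The algorithm needs Gaussian draws, a prior quantile, and solutions of the integer program \eqref{eq:H}. For each $i$, the continuous relaxation of this program is convex by \eqref{eq:s}. The feasibility proof does not use minimality of $n(\mu)$. Any measurable rule that returns certificates may be substituted, with $G$ defined from its sizes. The expected cost is then $1+\eta$ times the trimmed mean of those sizes.

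\subsection{Feasibility and Upper Bounds}

\begin{theorem}[Guarantees for \textsc{Rehearse-and-Confirm}]\label{thm:upper}
For every Gaussian prior, every $\varepsilon\ge0$, all budgets with $\alpha>0$ and every $\eta\in(0,1/4]$, $\RC$ is $(\delta,\alpha)$-feasible and uses at most $R+1$ batches. Moreover:
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Expected cost}) $\E[\tau^{\RC}]=(1+\eta)\,V_{z+r}\big((1-\eta)\alpha\big)$.
\item (\textbf{Fixed budget}) A truncated version of $\RC$ is $(\delta,\alpha)$-feasible and always satisfies
\[
 \tau\le(1+2\eta)\,h_{z+r}\big((1-\eta)\alpha\big)+\log\frac5{\eta\alpha}.
\]
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.}
Each posterior draw has the prior as its marginal law. A rehearsal therefore costs $\lambda V_w(a)$ in expectation, and confirmation costs $V_w(a)$. The check \eqref{eq:check} controls the error. The work lies in showing that the check usually passes. This requires the rehearsals to estimate every gap to small relative error.

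Uniform screening can cost far more than $H_w$. Halving the resolution stage by stage pays for every scale of gaps, and there can be about $K$ scales. We instead compare three conditionally independent instances: the draw that selects the design, the truth, and a third draw used only in the analysis. The third supplies a candidate arm and a comparison involving it that is still open. With probability at least $1/6$, by symmetry, the design is fine enough to settle this comparison or to eliminate the candidate. Each round then either reveals information about $a^\star$ or settles a fraction of the comparisons involving $a^\star$. Only $O(\log K)$ progress of each kind is possible. Appendices~\ref{app:screen} and~\ref{app:upper} give the details.

\section{Lower Bounds}

Every feasible policy must collect a certificate for the true instance on most runs in which it answers.

\begin{theorem}[Impossibility]\label{thm:lower}
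For every Gaussian prior, every $\varepsilon\ge0$, every $(\delta,\alpha)$-feasible policy and all $w,B\ge0$,
\[
 \Pp\big(\tau<H_w(\mu)\big)\le\bar a:=\alpha+\delta\,e^{wB+w^2/2}+Ke^{-B^2/2}.
\]
Consequently $\Tstar(\delta,\alpha)\ge V_w(\bar a)$ and $\Tstar_{\mathrm{FB}}(\delta,\alpha)\ge h_w(\bar a)$.
\end{theorem}

\emph{Proof Sketch.}
Condition on the final history. If \eqref{eq:cert} fails for the recommended arm, then $\mu$ lies in the error region or within $w$ posterior standard deviations of it. Move $\mu$ by $w$ standard deviations across its tightest constraint. This map is injective and lands in the error region. Outside an event of probability $Ke^{-B^2/2}$, it lowers the posterior density by a factor of at most $e^{wB+w^2/2}$. See Appendix~\ref{app:lower}.

\begin{corollary}[Optimality of \textsc{Rehearse-and-Confirm}]\label{cor:main}
The following hold for every Gaussian prior and every $\varepsilon\ge0$. In (ii) and (iii), $\alpha>0$, $\eta\in(0,1/4]$, and $r$ is given by \eqref{eq:r}.
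\begin{enumerate}[label=(\roman*)]
\item (\textbf{All budgets}) Let $L:=C\sqrt{1+\sigma_0^2}\,\log^{3/2}(K/\delta)$, where $C$ is a universal constant. For every $\alpha\ge0$,
\[
 V_{1/L}\big(5(\alpha+\delta)\big)\le\Tstar(\delta,\alpha)\le\tfrac54\,V_L\big(\tfrac38(\alpha+\delta)\big).
\]
\item (\textbf{Sharp expected cost})
\[
 V_{z-r}\big((1+\eta)\alpha\big)\le\Tstar(\delta,\alpha)\le(1+\eta)\,V_{z+r}\big((1-\eta)\alpha\big).
\]
If $z\ge6r/\eta$, then $\RC$ run with budgets $(\delta,\alpha)$ satisfies
\begin{equation}\label{eq:compete}
 \E[\tau^{\RC}]\le(1+\eta)\,\Tstar\big(\delta^{1+\eta},(1-2\eta)\alpha\big).
\end{equation}
\item (\textbf{Sharp fixed budget})
\[
 h_{z-r}\big((1+\eta)\alpha\big)\le\Tstar_{\mathrm{FB}}(\delta,\alpha)\le(1+2\eta)\,h_{z+r}\big((1-\eta)\alpha\big)+\log\frac5{\eta\alpha}.
\]
\end{enumerate}
\end{corollary}

\noindent$\bullet$ \textbf{What is determined.}
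Fix $\alpha$ and $\sigma_0$. Let $K$, the prior and $\delta$ vary in any way such that $\log^2K=o(\log(1/\delta))$. Part (ii) then determines the achievable triples $(\log(1/\delta),\alpha,\E[\tau])$ up to a factor $1+o(1)$ in each coordinate. The number of arms and the rank of $\Sigma$ may exceed every power of $\log(1/\delta)$.

\smallskip
\noindent$\bullet$ \textbf{A shift in level is necessary.}
Let $\varepsilon=0$ and $\mu_1=0$. Let the other means be independent $\mathcal N(-x,1)$ variables, where $x=\sqrt{2\log(K/\delta)}$. Recommending arm $1$ without data is feasible, so $\Tstar=0$. Suppose that $z\ge2\sqrt{\log K}$, and take $w=z-\frac12\sqrt{\log K}$. Then $x-w\le\sqrt{\log K}$. The event $H_w=0$ requires that all the other means are at most $-w$, or that one of them is positive. Hence
\[
 \Pp(H_w=0)\le\Phi\big(\sqrt{\log K}\big)^{K-1}+\delta\longrightarrow0\qquad(K\to\infty).
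\]
Thus $V_w(a)>0=\Tstar$ for every fixed $a<1$ and all large $K$. The shift $r=O(\log K)$ cannot be improved below order $\sqrt{\log K}$.

\smallskip
\noindent$\bullet$ \textbf{A fixed nonsingular prior.}
Let $\varepsilon=0$ and $\Sigma^{-1}\preceq cI$. Let $H(\mu)$ be the characteristic time of \citet{GK16}. For $j\ne k$,
\[
 \frac1{n_j+c}+\frac1{n_k+c}\le s_{jk}(n)^2\le\frac1{n_j}+\frac1{n_k},
\]
and therefore $w^2H/2-Kc\le H_w\le w^2H/2+K$. Part (ii) gives $\Tstar(\delta,\alpha)/\log(1/\delta)\to\Trim_\alpha(H)$. For $\Sigma=\sigma_0^2I$ this is the fixed-abstention theorem of \citet{HHT26b}.

\section{Gaussian Process Optimization}

We next evaluate the formula in a problem where the prior never washes out. Let $f$ be the continuous centered Gaussian process on the torus $\mathbb T^d=(\R/\mathbb Z)^d$ with covariance $\sum_{k\in\mathbb Z^d}\psi_ke^{2\pi\mathrm ik\cdot(x-y)}$. Assume that, for some $A,\gamma>0$,
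\[
 \psi_k=\psi_{-k}>0,\qquad \psi_k\sim A|k|^{-(2\gamma+d)}\quad\text{as }|k|\to\infty.
\]
This includes the periodic Mat\'ern kernel of smoothness $\gamma$. The learner may query any point, with independent $\mathcal N(0,1)$ noise. It errs if it recommends a point $D$ with $f(D)<\max f-\varepsilon$. Feasibility and $\Tstar$ are defined as before. Put
\[
 p:=1+\frac d{2\gamma},\qquad c_0:=A^{d/(2\gamma+d)}\int_{\R^d}\frac{\dd\xi}{1+|\xi|^{2\gamma+d}}.
\]

\begin{theorem}[Exact Cost for Mat\'ern Priors]\label{thm:gp}
For every $\varepsilon>0$ and every $\alpha\in[0,1)$,
\[
 \lim_{\delta\downarrow0}\frac{\Tstar(\delta,\alpha)}{\big(2c_0\log(1/\delta)\big)^{p}}
 =\Trim_\alpha\left(\int_{\mathbb T^d}\frac{\dd x}{\big(\max f-f(x)+\varepsilon\big)^{2+d/\gamma}}\right).
\]
\end{theorem}

For example, the Ornstein--Uhlenbeck process on the circle has $\psi_k=(1+4\pi^2k^2)^{-1}$. Then $p=2$ and $c_0=1/2$, so
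\[
 \Tstar(\delta,0)\sim\log^2(1/\delta)\;\E\int_0^1\big(\max f-f(x)+\varepsilon\big)^{-4}\dd x.
\]
The exponent exceeds one because, as $\delta$ falls, ever narrower spikes become too probable to ignore. Each possible location of such a spike must then be tested.

\emph{Proof Sketch.}
Sampling at local density $N$ leaves posterior variance close to $c_0N^{-1/p}$. A certificate needs this variance to be at most $(\max f-f(x)+\varepsilon)^2/z^2$ at each $x$, which determines $N(x)$. Averaging a dual bound over $x$ shows that no other arrangement of samples is cheaper. Theorem~\ref{thm:upper} is applied on a grid with $K=z^{O(1)}$ points, where $r=o(z)$. See Appendix~\ref{app:gp}.

\section{Conclusion}

With abstention and at high confidence, Bayes-optimal identification under any Gaussian prior reduces to a nonadaptive design problem for each instance. Learning which design to run takes a vanishing share of the samples and logarithmically many batches.

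Two gaps remain. First, the smallest valid shift $r$ lies between the orders $\sqrt{\log K}$ and $\log K$, and we do not know its dependence on $\sigma_0$. Second, when $\alpha$ is zero or polynomially small in $\delta$, our bounds locate the level only up to logarithmic factors. For their independent prior, the results of \citet{HHT26b} are sharper in that range.

\appendix

\section{Properties of Certificates}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\textbf{Step 1: Changing the Reference Arm.}
Condition \eqref{eq:cert} reads $w\,s_{ij}(n)\le u_j-\Delta_i$. The triangle inequality through $i$ gives
\[
 w\,s_{jk}(n)\le u_j+u_k-2\Delta_i,
\]
which proves (i). Taking $k=a^\star$ gives $w\,s_{a^\star j}(n)\le u_j+\varepsilon-2\Delta_i$, which proves (ii).

\medskip\noindent\textbf{Step 2: Thinning.}
Let $c$ attain the minimum in \eqref{eq:s}. Let $Y_{x,l}$, $l\le n_x$, be the rewards of the full design. The estimator
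\[
 \nu_j-\nu_k+\sum_x\sum_{l\le n_x}\frac{c_x}{n_x}(Y_{x,l}-\nu_x)
\]
of $\mu_j-\mu_k$ has mean squared error $s_{jk}(n)^2$. Multiply term $(x,l)$ by $\xi_{x,l}/\lambda$, where $\xi_{x,l}$ indicates that the pull is kept. The variables $\xi_{x,l}/\lambda-1$ are centered, mutually independent, and independent of $(\mu,Y)$. The mean squared error therefore increases by exactly
\[
 \frac{1-\lambda}{\lambda}\sum_x\frac{c_x^2}{n_x}(1+\Sigma_{xx})\le\frac{1-\lambda}{\lambda}(1+\sigma_0^2)\,s_{jk}(n)^2.
\]
Given $\xi$, the new estimator uses only the design $n'$. Its conditional mean squared error is thus at least $s_{jk}(n')^2$. Averaging over $\xi$ proves (iii).
\end{proof}

\section{Analysis of the Rehearsal Phase}\label{app:screen}

For $0\le t\le R$, let $\F_t$ be the history after $t$ rehearsals, including the past draws and thinnings. Let $m^t$ and $s^t_{jk}$ be the corresponding posterior means and standard deviations. Put
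\begin{equation}\label{eq:zeta}
 \zeta:=\frac{w}{20\sqrt\Lambda}>30\beta,\qquad
 \pi_0:=K^2e^{-\beta^2/2}=\frac{\rho}{R+3}\le\frac{\theta^3}{100}.
\end{equation}
Round $t$ is \emph{accurate} if
\[
 |(\mu_j-\mu_k)-(m^t_j-m^t_k)|\le\beta s^t_{jk}\qquad\text{for all }j,k.
\]
Given $\F_t$, accuracy fails with probability at most $\pi_0$. Let $\mathcal E$ be the event that rounds $0,\dots,R$ are all accurate. Then $\Pp(\mathcal E^c)\le(R+1)\pi_0\le\rho$.

The following notions are used only in the analysis.
\begin{itemize}
\item The pair $(b,k)$ is \emph{settled} by round $t$ if $|m^l_b-m^l_k|+\varepsilon\ge\zeta s^l_{bk}$ for some $l\le t$.
\item Arm $b$ is \emph{eliminated} by round $t$ if $m^l_k-m^l_b>\beta s^l_{bk}$ for some $k$ and some $l\le t$.
\item The set $\U_t(b)$ is empty if $b$ is eliminated by round $t$. Otherwise it consists of the arms $k\ne b$ for which $(b,k)$ is not settled by round $t$.
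\item Round $t$ is \emph{complete} if some arm $b$ that is not eliminated by round $t$ has $\U_t(b)=\emptyset$.
\end{itemize}
The sets $\U_t(b)$ are $\F_t$-measurable and decrease with $t$. On $\mathcal E$, the arm $a^\star$ is never eliminated. Finally, call a vector $x\in\R^K$ \emph{resolved} if
\begin{equation}\label{eq:resolved}
 s^R_{jk}\le\frac3\zeta\big(u_j(x)+u_k(x)\big)\qquad\text{for all }j,k.
\end{equation}

\begin{lemma}[Consequences of a Complete Round]\label{lem:complete}
On $\mathcal E$, if some round $t\le R$ is complete, then $\mu$ is resolved.
\end{lemma}

\begin{proof}
Let $b$ be an arm that makes round $t$ complete. Accuracy at the round when $(b,k)$ was settled, together with monotonicity of the variances, gives
\[
 (\zeta-\beta)s^t_{bk}\le|\mu_b-\mu_k|+\varepsilon\qquad\text{for all }k.
\]
Since $b$ is not eliminated and round $t$ is accurate,
\[
 \Delta_b\le2\beta s^t_{ba^\star}\le\frac{2\beta}{\zeta-\beta}(\Delta_b+\varepsilon)\le\frac{\Delta_b+\varepsilon}2.
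\]
Thus $\Delta_b\le\varepsilon$, and so $|\mu_b-\mu_k|+\varepsilon\le2u_k$. It follows that $s^R_{bk}\le s^t_{bk}\le3u_k/\zeta$ for every $k$. The triangle inequality through $b$ gives \eqref{eq:resolved}.
\end{proof}

Let $p_t(b):=\Pp(a^\star=b\mid\F_t)$. Let $\mathsf h(N):=\sum_{l=1}^N1/l$, with $\mathsf h(0)=0$. Define
\[
 \Psi_t:=\sum_bp_t(b)\Big[\log\frac1{p_t(b)}+\mathsf h\big(|\U_t(b)|\big)\Big],\qquad
 q_t:=\Pp\big(\mu\in G,\ \U_t(a^\star)\ne\emptyset\mid\F_t\big).
\]
Then $0\le\Psi_t\le2\log K+1\le4\log K$.

\begin{lemma}[Progress in One Rehearsal]\label{lem:drift}
For $t<R$, on the event $q_t>\theta$, we have $\E[\Psi_{t+1}\mid\F_t]\le\Psi_t-\theta^3/25$.
\end{lemma}

\begin{proof}
All probabilities in this proof are conditional on $\F_t$.

\medskip\noindent\textbf{Step 1: Three Exchangeable Instances.}
Let $\mu^1$ be the draw made in rehearsal $t+1$. Let $\mu^2:=\mu$ be the truth. Let $\mu^3$ be a further posterior draw, independent of everything else. The three vectors are independent and identically distributed. Put $b_l:=a^\star(\mu^l)$.

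With probability $q_t^3$, all three vectors lie in $G$ and all three sets $\U_t(b_l)$ are nonempty. On this event, draw $k_l$ uniformly from $\U_t(b_l)$, independently for $l=1,2,3$. For $l\ne l'$, define
\[
 W_{ll'}:=u_{b_{l'}}(\mu^l)+u_{k_{l'}}(\mu^l).
\]
The pairs $(\mu^l,k_l)$ are exchangeable on this event. Hence, with probability at least $q_t^3/6$, the event occurs and $W:=W_{23}$ is a largest of the six numbers. Assume this in Steps 2 and 3, and write $b:=b_3$ and $k:=k_3$.

\medskip\noindent\textbf{Step 2: The Thinned Design Is Fine Enough.}
Note that $b_2=a^\star$. Lemma~\ref{lem:basic}(i), applied to $\mu^1$, gives
\[
 w\,s_{bk}\big(n(\mu^1)\big)\le W_{13}\le W,\qquad
 w\,s_{ba^\star}\big(n(\mu^1)\big)\le W_{13}+W_{12}\le2W.
\]
Given $\mu^1$, the thinning is independent of the other variables in Step 1. Apply Lemma~\ref{lem:basic}(iii) and Markov's inequality to each of the two differences. With probability at least $1/2$, thinning inflates neither standard deviation by more than a factor $2\sqrt\Lambda$. Earlier data can only reduce them. In that case,
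\begin{equation}\label{eq:fine}
 \max\big\{s^{t+1}_{bk},\,s^{t+1}_{ba^\star}\big\}\le\frac{4\sqrt\Lambda\,W}{w}=\frac W{5\zeta}\le\frac{W}{4(\zeta+\beta)}.
\end{equation}

\medskip\noindent\textbf{Step 3: The Comparison Disappears.}
Suppose that \eqref{eq:fine} holds and that round $t+1$ is accurate. At the true instance,
\[
 W=\Delta_b+\Delta_k+2\varepsilon\le2\Delta_b+2\big(|\mu_b-\mu_k|+\varepsilon\big).
\]
If $|\mu_b-\mu_k|+\varepsilon\ge W/4$, then $|m^{t+1}_b-m^{t+1}_k|+\varepsilon\ge\zeta s^{t+1}_{bk}$, so $(b,k)$ is settled. Otherwise $\Delta_b>W/4$. Then $m^{t+1}_{a^\star}-m^{t+1}_b>\zeta s^{t+1}_{ba^\star}$, so $b$ is eliminated. In both cases $k\notin\U_{t+1}(b)$.

For each arm $j$, let $F(j):=1-|\U_{t+1}(j)|/|\U_t(j)|$, with $F(j):=0$ if $\U_t(j)$ is empty. The arm $b_3$ has law $p_t$, and $k_3$ is uniform on $\U_t(b_3)$. They are drawn independently of $\F_{t+1}$. Steps 1 to 3 therefore give
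\begin{equation}\label{eq:ghost}
 \E\sum_jp_t(j)F(j)\ge\frac{q_t^3}{12}-\pi_0.
\end{equation}

\medskip\noindent\textbf{Step 4: Transfer to the True Best Arm.}
Since $p_t$ is a martingale, the expected decrease of the entropy is $\E[\mathrm{KL}(p_{t+1}\|p_t)]$. Also, $\mathsf h(N)-\mathsf h(N')\ge1-N'/N$ whenever $N\ge1$ and $0\le N'\le N$. Hence
\[
 \Psi_t-\E[\Psi_{t+1}]\ge\E\Big[\mathrm{KL}(p_{t+1}\|p_t)+\sum_jp_{t+1}(j)F(j)\Big].
\]
By the Gibbs variational principle, and since $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$, the bracket is at least
\[
 -\log\sum_jp_t(j)e^{-F(j)}\ge(1-e^{-1})\sum_jp_t(j)F(j).
\]
By \eqref{eq:ghost} and \eqref{eq:zeta}, the expected decrease is at least $0.63\,(1/12-1/100)\,\theta^3\ge\theta^3/25$.
\end{proof}

\begin{lemma}[Retained Instances Are Resolved]\label{lem:screen}
We have $\Pp(\mu\in G,\ \mu\text{ is not resolved})\le3\rho+(R+1)\pi_0$.
\end{lemma}

\begin{proof}
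\textbf{Step 1: The Probability $q_t$ Becomes Small.}
Let $S$ be the first $t\le R$ with $q_t\le\theta$, and put $S:=\infty$ if there is none. Let $\ell:=\lceil200\,\theta^{-3}\log K\rceil$, and suppose that $t+\ell\le R$. Summing Lemma~\ref{lem:drift} up to the stopping time $\min\{S,t+\ell\}$ gives, on $\{S>t\}$,
\[
 \E[\min\{S-t,\ell\}\mid\F_t]\le25\,\theta^{-3}\Psi_t\le\ell/2.
\]
Thus $\Pp(S>t+\ell\mid\F_t)\le1/2$ on that event. Since $R=\ell\lceil\log_2(1/\rho)\rceil$, we obtain $\Pp(S>R)\le\rho$.

\medskip\noindent\textbf{Step 2: An Incomplete Round at Time $S$ Is Rare.}
Let $\mathsf B$ be the event that $S\le R$ and round $S$ is not complete. It belongs to $\F_S$. On $\mathsf B\cap\mathcal E$, the arm $a^\star$ is not eliminated, so $\U_S(a^\star)\ne\emptyset$. Writing $y:=\Pp(\mathsf B\cap\mathcal E\cap\{\mu\in G\})$, we obtain
\[
 y\le\E[q_S\mathbf 1_{\mathsf B}]\le\theta\,\Pp(\mathsf B)\le\theta(y+a+\rho)\le\theta(y+\alpha).
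\]
Hence $y\le2\theta\alpha=2\rho$. By Lemma~\ref{lem:complete}, the probability in the statement is at most $y+\Pp(S>R)+\Pp(\mathcal E^c)$.
\end{proof}

\section{Proof of the Error, Abstention and Cost Guarantees}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: Error.}
When \eqref{eq:check} holds, the posterior probability that $\mu_j>\mu_i+\varepsilon$ for some $j$ is at most
\[
 K\exp\Big(-\tfrac12\big(z+\sqrt{2\log K}\big)^2\Big)\le\delta.
\]

\medskip\noindent\textbf{Step 2: Abstention.}
Let $\tilde\mu$ be the confirmation draw. Given $\F_R$, it has the same law as $\mu$. By Lemma~\ref{lem:screen}, it lies in $G$ and is resolved, except with probability at most $a+3\rho+(R+1)\pi_0$.

Given $\F_R$, the variable $(\tilde\mu_j-\tilde\mu_k)-(m^R_j-m^R_k)$ is centered Gaussian with standard deviation $s^R_{jk}$. Given $\F_R$ and $\tilde\mu$, the confirmation design is fixed. Hence $(m'_j-m'_k)-(m^R_j-m^R_k)$ is conditionally centered Gaussian with standard deviation at most $s^R_{jk}$. Outside a further event of probability at most $2\pi_0$, we therefore have
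\begin{equation}\label{eq:close}
 |(m'_j-m'_k)-(\tilde\mu_j-\tilde\mu_k)|\le2\beta s^R_{jk}\qquad\text{for all }j,k.
\end{equation}

Suppose that none of these exceptional events occurs. Put $i:=i(\tilde\mu)$ and $M_j:=\tilde\mu_i-\tilde\mu_j+\varepsilon$. Since $\Delta_i(\tilde\mu)\le\varepsilon/2$, we have $u_j(\tilde\mu)\le2M_j$ and $u_i(\tilde\mu)\le3\varepsilon/2\le3M_j$. By \eqref{eq:resolved}, $s^R_{ij}\le15M_j/\zeta$. The certificate gives $M_j\ge w\,s'_{ij}$. With \eqref{eq:close} and \eqref{eq:zeta}, this yields
\[
 m'_i-m'_j+\varepsilon\ge\Big(1-\frac{30\beta}{\zeta}\Big)M_j
 \ge\big(w-600\beta\sqrt\Lambda\big)s'_{ij}
 =\big(z+\sqrt{2\log K}\big)s'_{ij}.
\]
So the check passes. Since $a=\alpha-5\rho$,
\begin{equation}\label{eq:abst}
 \Pp(D=\,?)\le a+3\rho+(R+3)\pi_0=\alpha-\rho.
\end{equation}

\medskip\noindent\textbf{Step 3: Expected Cost.}
Each of the $R+1$ draws has the prior as its marginal law. Hence
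\[
 \E[\tau]=(R\lambda+1)\,\E[H_w\mathbf 1_G]=(1+\eta)V_w(a).
\]

\medskip\noindent\textbf{Step 4: Fixed Budget.}
Put $h:=h_w(a)$, and let $X$ be the total number of rehearsal pulls. Each rehearsal thins at most $h$ pulls, so
\[
 \E[e^X]\le\big(1+\lambda(e-1)\big)^{Rh}\le e^{2\eta h}.
\]
Thus $X$ exceeds $2\eta h+\log(1/\rho)$ with probability at most $\rho$. The truncated policy abstains as soon as its next rehearsal would take the total past this number. It is feasible by Step 1 and \eqref{eq:abst}. Confirmation adds at most $h$ pulls.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{lemma}[Gaussian Mass near an Error Region]\label{lem:shift}
Let $X_1,\dots,X_J$ be jointly Gaussian, with standard deviations $s_1,\dots,s_J$. For all $w,B\ge0$,
\[
 \Pp(X_j<ws_j\text{ for some }j)\le e^{wB+w^2/2}\,\Pp(X_j<0\text{ for some }j)+Je^{-B^2/2}.
\]
\end{lemma}

\begin{proof}
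If some $X_j$ is a negative constant, the right side is at least one. Nonnegative constants contribute to neither event and can be dropped. We may therefore write $-X_j/s_j=\varphi_j(\xi):=\langle v_j,\xi\rangle-c_j$, where $\xi$ is a standard Gaussian vector and the $v_j$ are unit vectors.

Let $C_j$ be the set of $\xi$ for which $j$ is the smallest index maximizing $\varphi_j(\xi)$. These sets form a partition. Adding $wv_j$ to $\xi$ raises $\varphi_j$ by exactly $w$, and it raises every other $\varphi_k$ by at most $w$. This translation therefore maps
\[
 A_j:=C_j\cap\{\varphi_j>-w\}\cap\{\langle v_j,\xi\rangle\le B\}
\]
into $C_j\cap\{\varphi_j>0\}$. On $A_j$, it multiplies the Gaussian density by $e^{-w\langle v_j,\xi\rangle-w^2/2}\ge e^{-wB-w^2/2}$. Thus
\[
 \Pp(A_j)\le e^{wB+w^2/2}\,\Pp\big(C_j\cap\{\varphi_j>0\}\big).
\]
Sum over $j$, and use $\Pp(\langle v_j,\xi\rangle>B)\le e^{-B^2/2}$.
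\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the final history and on the policy's randomization, and suppose that $D\ne\,?$. The arm $D$ and the final counts $N$ are then fixed. The variables $X_j:=\mu_D-\mu_j+\varepsilon$ are jointly Gaussian, with standard deviations $s_{Dj}(N)$. The policy errs exactly when some $X_j$ is negative. Applying Lemma~\ref{lem:shift} and averaging gives
\[
 \Pp\big(D\ne\,?,\ (D,N)\text{ is not a level-$w$ certificate for }\mu\big)\le\delta e^{wB+w^2/2}+Ke^{-B^2/2}.
\]
If $(D,N)$ is a certificate, then $\tau=|N|\ge H_w(\mu)$. Adding the abstention probability proves the first claim.

Now let $q:=\mathbf 1\{\tau\ge H_w\}$. Then $\E[q]\ge1-\bar a$, so $\E[\tau]\ge\E[qH_w]\ge V_w(\bar a)$. If $\tau\le T$ almost surely, then $\Pp(H_w>T)\le\bar a$, so $T\ge h_w(\bar a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We use the identity $wB+w^2/2=\big((w+B)^2-B^2\big)/2$.

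\medskip\noindent\textbf{Parts (ii) and (iii).}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, take
\[
 B:=\sqrt{2\log\big(2K/(\eta\alpha)\big)}\le r,\qquad w:=z-B.
\]
If $w\le0$, there is nothing to prove. Otherwise $\bar a=\alpha+(K+1)e^{-B^2/2}\le(1+\eta)\alpha$, and Theorem~\ref{thm:lower} applies.

For \eqref{eq:compete}, use the same argument at the budgets $(\delta^{1+\eta},(1-2\eta)\alpha)$. The corresponding $B$ is still at most $r$. The resulting level is at least $\sqrt{1+\eta}\,z-r\ge z+\eta z/3-r\ge z+r$. The trimmed fraction is at most $(1+\eta)(1-2\eta)\alpha\le(1-\eta)\alpha$. Hence $\Tstar(\delta^{1+\eta},(1-2\eta)\alpha)\ge V_{z+r}((1-\eta)\alpha)$, and Theorem~\ref{thm:upper}(i) gives the claim.

\medskip\noindent\textbf{Part (i).}
Put $b:=\alpha+\delta$, $B:=\sqrt{2\log(K/b)}$ and $w:=\sqrt{2\log(eK/\delta)}-B$. Then $\bar a=\alpha+eb+b\le5b$, and
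\[
 w\ge\frac{1+\log(b/\delta)}{\sqrt{2\log(eK/\delta)}}\ge\frac1L.
\]
This gives the lower bound. For the upper bound, run $\RC$ with budgets $(\delta/2,\alpha+\delta/2)$ and $\eta=1/4$. As in the terminal rule of \citet{HHT26b}, replace an abstention by an arbitrary recommendation with probability $\delta/(2\alpha+\delta)$. The resulting policy is $(\delta,\alpha)$-feasible. Its level is at most $L$ by \eqref{eq:rsize}, and its trimmed fraction is at least $3b/8$.
\end{proof}

\section{Proof of the Gaussian Process Limit}\label{app:gp}

A design is now a finitely supported vector of counts on $\mathbb T^d$, and $s_{xy}(n)$ is the posterior standard deviation of $f(x)-f(y)$. For a positive continuous function $u$, put $\mathcal J(u):=\int u^{-2p}$. Write $u_f:=\max f-f+\varepsilon$. The random variable in Theorem~\ref{thm:gp} is $\mathcal J(u_f)\le\varepsilon^{-2p}$. In particular, its trimmed mean is Lipschitz in the trimmed fraction.

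\subsection{The Equivalent Kernel}

For $N>0$, define
\[
 \hat g_k:=\frac{N\psi_k}{1+N\psi_k},\qquad
 g_N(y):=\sum_k\hat g_ke^{2\pi\mathrm ik\cdot y},\qquad
 v(N):=\frac{g_N(0)}N=\sum_k\frac{\psi_k}{1+N\psi_k}.
\]
The function $g_N$ is real and even. Its Cameron--Martin norm is given by $\|g_N\|_{\mathcal H}^2=\sum_k\hat g_k^2/\psi_k$, so
\begin{equation}\label{eq:energy}
 \|g_N\|_{\mathcal H}^2+N\|g_N\|_2^2=Ng_N(0).
\end{equation}
Substitute $k=(AN)^{1/(2\gamma+d)}\xi$. Then $\sum_k\hat g_k$ and $\sum_k\h g_k^2$ become Riemann sums, dominated by a multiple of $\min\{1,|\xi|^{-(2\gamma+d)}\}$. Hence, as $N\to\infty$,
\begin{equation}\label{eq:v}
 v(N)\sim c_0N^{-1/p},\qquad \|g_N\|_2^2\asymp Nv(N)\to\infty.
\end{equation}
For each coordinate vector $e_l$, the ratio $\hat g_{k-e_l}/\hat g_k=(N+1/\psi_k)/(N+1/\psi_{k-e_l})$ tends to one uniformly in $k$. For large $|k|$ this follows from the assumption on $\psi_k$, and for bounded $k$ it follows from $N\to\infty$. By Parseval's identity,
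\begin{equation}\label{eq:local}
 \int g_N(y)^2\sum_{l=1}^d|1-e^{2\pi\mathrm iy_l}|^2\,\dd y=o\big(\|g_N\|_2^2\big).
\end{equation}
Thus the probability density $g_N^2/\|g_N\|_2^2$ concentrates at zero.

\subsection{The Cost of a Variance Profile}

\begin{lemma}[Lower Bound on Designs]\label{lem:gplower}
Fix a positive continuous $u$, and let $w\to\infty$. Suppose that a design $n$ and a point $i$, both depending on $w$, satisfy $w\,s_{ix}(n)\le u(x)$ for all $x$ outside a set of measure $o(1)$. Then
\[
 \liminf\frac{|n|}{(c_0w^2)^p}\ge\mathcal J(u).
\]
\end{lemma}

\begin{proof}
Fix finitely many disjoint closed cubes $Q_l$, and let $\bar u_l:=\max_{Q_l}u$. For large $w$, define $N_l$ by $v(N_l)=\bar u_l^2/w^2$. By \eqref{eq:v}, $N_l\sim(c_0w^2)^p\,\bar u_l^{-2p}$.

Formula \eqref{eq:s} and the Cauchy--Schwarz inequality give, for every $h$ in the Cameron--Martin space,
\[
 \big(h(x)-h(i)\big)^2\le s_{ix}(n)^2\Big(\|h\|_{\mathcal H}^2+\sum_yn_yh(y)^2\Big).
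\]
Let $x\in Q_l$ lie outside the exceptional set. Write $g:=g_{N_l}$, and take $h=g(\cdot-x)$. Since $s_{ix}(n)^2\le g(0)/N_l$, identity \eqref{eq:energy} yields
\[
 \sum_yn_y\,g(y-x)^2\ge\frac{N_l\big(g(0)-g(i-x)\big)^2}{g(0)}-\|g\|_{\mathcal H}^2
 \ge N_l\big(\|g\|_2^2-2g(i-x)\big).
\]
Divide by $\|g\|_2^2$ and integrate over these $x$. Because $\int|g|\le\|g\|_2=o(\|g\|_2^2)$,
\[
 \sum_yn_y\int_{Q_l}\frac{g_{N_l}(y-x)^2}{\|g_{N_l}\|_2^2}\,\dd x\ge N_l\big(|Q_l|-o(1)\big).
\]
Each integral on the left is at most one. The cubes are separated by a positive distance, so every $y$ is at least half that distance from all but one of them. By \eqref{eq:local}, the sum over $l$ of the integrals is at most $1+o(1)$, uniformly in $y$. Summing over $l$ gives
\[
 \liminf\frac{|n|}{(c_0w^2)^p}\ge\sum_l|Q_l|\,\bar u_l^{-2p}.
\]
The supremum of the right side over all choices of cubes is $\mathcal J(u)$.
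\end{proof}

\begin{lemma}[A Matching Lattice Design]\label{lem:gpupper}
Fix a positive continuous $u$, and let $w\to\infty$. Let $M$ be an integer with $M/w^{1/\gamma}\to\infty$ and $M^d=o(w^{2p})$. There is a design on the lattice $(M^{-1}\mathbb Z/\mathbb Z)^d$, of size $(1+o(1))(c_0w^2)^p\mathcal J(u)$, after which the posterior variance of $f(x)$ is at most $(1+o(1))u(x)^2/w^2$, uniformly in $x\in\mathbb T^d$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The Design and an Estimator.}
Put $N(x):=(c_0w^2/u(x)^2)^p$. Sample each lattice point $y$ exactly $\lceil N(y)/M^d\rceil$ times, and let $\bar Y_y$ be the average reward there. The size is as claimed.

Fix $x$, and let $\hat g_k$ be the coefficients of $g_{N(x)}$. Let $\tilde g$ retain only the frequencies with $|k|_\infty\le M/4$. We have
\begin{equation}\label{eq:tail}
 \sum_{|k|_\infty>M/4}\psi_k=O(M^{-2\gamma})=o(w^{-2}).
\end{equation}
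Since $\hat g_k^2\le N(x)\psi_k$, equations \eqref{eq:v} and \eqref{eq:tail} give $\|\tilde g-g_{N(x)}\|_2=o(\|g_{N(x)}\|_2)$. So \eqref{eq:local} also holds for $\tilde g$. Estimate $f(x)$ by
\[
 M^{-d}\sum_y\tilde g(x-y)\bar Y_y.
\]
Its mean squared error bounds the posterior variance. It is the sum of a signal part and a noise part.

\medskip\noindent\textbf{Step 2: The Signal Part.}
The estimator maps the mode $e^{2\pi\mathrm ik\cdot y}$ to $\hat g_{k'}e^{2\pi\mathrm ik'\cdot x}$, where $k'$ is the unique retained frequency congruent to $k$ modulo $M$. It maps the mode to zero if there is no such frequency. The signal part is therefore at most
\[
 \sum_k\psi_k(1-\hat g_k)^2+4\sum_{|k|_\infty>M/4}\psi_k.
\]

\medskip\noindent\textbf{Step 3: The Noise Part.}
The noise part is at most $M^{-d}\sum_y\tilde g(x-y)^2/N(y)$. Both $\tilde g^2$ and its product with the weight in \eqref{eq:local} are trigonometric polynomials of degree less than $M$ in each coordinate. Their averages over any translate of the lattice equal their integrals. The weights $M^{-d}\tilde g(x-y)^2$ thus have total mass $\|\tilde g\|_2^2$ and concentrate at $y=x$. The ratio $N(x)/N(y)$ is bounded and uniformly continuous, and it does not depend on $w$. Hence the noise part is at most $(1+o(1))\sum_k\hat g_k^2/N(x)$.

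Finally, $\sum_k[\psi_k(1-\hat g_k)^2+\hat g_k^2/N(x)]=v(N(x))\sim u(x)^2/w^2$. With \eqref{eq:tail}, this proves the claim. All estimates are uniform in $x$ because $N(x)\asymp w^{2p}$ uniformly.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
\textbf{Step 1: The Lower Bound.}
For each $\delta$, take any feasible policy, and let $n$ be its final design. Put $B:=\sqrt z$ and $w:=z-B$. For fixed $x$, apply Lemma~\ref{lem:shift} with $J=1$ to $f(D)-f(x)+\varepsilon$, conditionally on the final history. This variable is at most $u_f(x)$, so
\[
 \Pp\big(D\ne\,?,\ w\,s_{Dx}(n)>u_f(x)\big)\le2e^{-z/2}.
\]
By Fubini's theorem and Markov's inequality, the following event has probability at least $1-\alpha-o(1)$: the policy answers, and $w\,s_{Dx}(n)\le u_f(x)$ outside a set of measure at most $e^{-z/4}$.

Fix $\eta>0$. Since $C(\mathbb T^d)$ is separable, there is a finite family of positive continuous functions such that, with probability at least $1-\eta$, some member $u$ satisfies $u\ge u_f$ and $\mathcal J(u)\ge(1-\eta)\mathcal J(u_f)$. Apply Lemma~\ref{lem:gplower} to each member. The lemma holds along every sequence of designs, so its conclusion is uniform over designs. For small $\delta$, it follows that
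\[
 \tau\ge(1-\eta)^2(c_0w^2)^p\mathcal J(u_f)
\]
with probability at least $1-\alpha-2\eta$. Hence
\[
 \E[\tau]\ge(1-\eta)^2(c_0w^2)^p\Trim_{\alpha+2\eta}\big(\mathcal J(u_f)\big).
\]
Since $w^2\sim2\log(1/\delta)$, letting $\delta\downarrow0$ and then $\eta\downarrow0$ proves the lower bound.

\medskip\noindent\textbf{Step 2: Reduction to a Grid.}
Fix $\varepsilon'\in(0,\varepsilon/4)$, and put $\kappa:=\min\{\gamma,1\}$. Let $M:=\lceil z^{1/\gamma+1/d}\rceil$. Take the grid with $M\lceil z^{3/\kappa}\rceil$ equally spaced points in each coordinate. It has $K=z^{O(1)}$ points and contains the lattice of spacing $1/M$.

Since $\sum_k\psi_k|k|^\kappa<\infty$, we have $\E[(f(x)-f(y))^2]\le C|x-y|^\kappa$ for a constant $C$ depending on the kernel. Let $\mathrm{osc}$ be the supremum of $f(x)-f(y)$ over pairs within one cell diameter of each other. These increments have variance $O(z^{-3})$. Also $\E[\mathrm{osc}]\to0$, by continuity of $f$ and integrability of $\sup|f|$.

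The Borell--TIS inequality \citep[Theorem~2.1.1]{AT07} states that the supremum of a bounded centered Gaussian process with variances at most $\sigma^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$. It gives $\Pp(\mathrm{osc}>\varepsilon')\le\delta/2$ for small $\delta$. It therefore suffices to solve the grid problem with tolerance $\varepsilon-\varepsilon'$ and error budget $\delta/2$.

\medskip\noindent\textbf{Step 3: The Upper Bound for $\alpha>0$.}
Run $\RC$ on the grid problem with a fixed $\eta$. By \eqref{eq:rsize}, its level satisfies $w\sim z$. Our choice of $M$ then meets the conditions of Lemma~\ref{lem:gpupper}.

Fix a realization of $f$. Take the design of that lemma for $u=u_f-3\varepsilon'$. Add $\lceil w^{p+1}\rceil=o(w^{2p})$ pulls of the best grid point $i$, so that $f(i)$ has posterior standard deviation $o(1/w)$. For small $\delta$ and every grid point $x$,
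\[
 w\,s_{ix}\le u_f(x)-2\varepsilon'\le f(i)-f(x)+\varepsilon-\varepsilon'.
\]
This is a certificate. Hence $\limsup H_w/(c_0w^2)^p\le\mathcal J(u_f-3\varepsilon')$ for every realization.

Applied with the constant function $(\varepsilon-\varepsilon')/3$, the same lemma gives a design $n^0$ of size $O(w^{2p})$ with $w\,s_{xy}(n^0)\le\varepsilon-\varepsilon'$ for all $x,y$. This design certifies every instance, so $H_w/w^{2p}$ is uniformly bounded. Apply the reverse Fatou lemma to $\E[qH_w]/(c_0w^2)^p$ for each $q$ in the definition of $\Trim$. Theorem~\ref{thm:upper} then gives
\[
 \limsup_{\delta\downarrow0}\frac{\E[\tau^{\RC}]}{(2c_0\log(1/\delta))^p}
 \le(1+\eta)\Trim_{(1-\eta)\alpha}\big(\mathcal J(u_f-3\varepsilon')\big).
\]
Letting $\varepsilon'$ and $\eta$ tend to zero proves the upper bound.

\medskip\noindent\textbf{Step 4: The Upper Bound for $\alpha=0$.}
Run the policy of Step 3 with a small abstention budget $\alpha'>0$. Whenever it would abstain, perform the design $n^0$ and recommend the grid point with the largest posterior mean. This point satisfies \eqref{eq:check} for the grid problem, so the error bound is unchanged. The additional expected cost is $O(\alpha'w^{2p})$. Letting $\alpha'$, $\varepsilon'$ and $\eta$ tend to zero completes the proof.
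\end{proof}

\end{document}
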